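# A Short Existence Proof for Least Squares Monte Carlo with Cone Constraints

Claude

*Autonomous unpublished manuscript*

In the least squares Monte Carlo method of Carmona and Hinz, the regression is restricted to a cone of feature functions and capped by the largest sampled value of the function being fitted. Their main theorem states that the resulting optimality equation has a solution. Its setting has finitely many positions and actions, rewards which are non-negative on the sample, and positive features which are linearly independent on the sample. We prove this theorem by applying Brouwer's theorem to one explicit map. The cap is treated as a separate unknown, and the regression is replaced by a single projected gradient step on a fixed polytope. No auxiliary control problem and no continuity property of the constrained regression are needed.

**Index Terms**

Markov decision processes, Approximate dynamic programming, Least squares Monte Carlo, Fixed points

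## I. INTRODUCTION

Discounted Markov decision problems owe much of their tractability to the contraction property of the Bellman operator. This property can be lost when conditional expectations are replaced by regressions on simulated data, as in the least squares Monte Carlo method popularized by Longstaff and Schwartz [8]. In infinite horizon, even solvability is at stake: de Farias and Van Roy [4] showed that approximate value iteration need not have a fixed point.

Existence can be restored by additional structure. For a fixed policy, Mousavi and Glynn [9] project onto the cone of convex functions in the $L^2$ space of the stationary distribution, and obtain a contraction. For projected Bellman equations with linear features, Brouwer's theorem is used under suitable conditions in [4] and [7]. Carmona and Hinz [3] regress on non-negative combinations of the features and impose an upper bound on the fit. Their Theorem 3, the subject of this note, gives a solution of the approximate optimality equation for every sample which satisfies their three assumptions, recalled in Section III.

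The proof in [3] applies Brouwer's theorem to one step of value iteration, written in terms of regression coefficients. It builds a compact set from the value function of an auxiliary deterministic control problem, and relies on two lemmas, one for continuity and one for invariance. The first of these takes for granted that the constrained regression depends continuously on its input. This is true, but it calls for an argument, because the feasible set moves with the input and may shrink to a point. We know of no other proof of the theorem.

The argument given here never solves the regression. The feasible sets are all multiples $bK$ of one polytope $K$, so we take the cap $b$ and a point $u\in K$ as separate unknowns. We update $b$ by a maximum and $u$ by one projected gradient step. Continuity is then visible from the formulas, and invariance takes one line. At a fixed point the gradient step does not move, so by convexity the regression is solved.

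The use of Brouwer's theorem on coefficients is taken from [3]. Obtaining a first order condition from a fixed point of a projected step is the standard proof of the Hartman–Stampacchia theorem [5], see [6, Chapter I]. In approximate dynamic programming, the closest idea is due to Bertsekas [1], who treats projected equations over a fixed convex set as variational inequalities, without rank assumptions on the features. Our contribution is the separation of the cap from the coefficients, which makes this device apply to the moving constraint of [3].

Section II recalls the model, and Section III the approximation. Section IV contains the theorem and its proof. Section V gives two examples on the limits of the statement.

## II. THE MARKOV DECISION MODEL

A state is a pair $(p,z)\in P\times Z$, made of a position $p$ and an environment $z$. An action $a\in A$ earns the reward $R(p,z,a)\in\mathbb R$ and moves the position to $\alpha(p,a)\in P$, while the environment makes a random transition with transition operator $\tau_a$. For a discount factor $\gamma\in(0,1)$, the optimality equation is

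$$
V(p,z)=\max_{a\in A}\Big(R(p,z,a)+\gamma\,[\tau_aV(\alpha(p,a),\cdot)](z)\Big). \tag{1}
$$

Unless stated otherwise, $P$ and $A$ are finite and non-empty. This is the setting of Theorem 3 in [3]: finiteness is specified in Sections I and V of that paper, and its proof works in finite dimension. The set $Z$ is arbitrary. Convexity in $z$, which motivates the method, plays no role in the existence question.

## III. CONSTRAINED LEAST-SQUARES APPROXIMATIONS

Fix a finite non-empty sample $\Xi\subset Z$. For each $a\in A$, let $\mathcal S(a)$ be a finite list of simulated transitions $(z',z'')\in\Xi\times Z$, in which every point of $\Xi$ occurs as a first component. Fix also a dictionary of features $\psi=(\psi_1,\dots,\psi_m):Z\to\mathbb R^m$. The assumptions, numbered (25), (28) and (27) in [3], are

$$
R(p,z,a)\ge 0\quad\text{for all }(p,z,a)\in P\times\Xi\times A, \tag{2}
$$

$$
\psi_j(z)>0\quad\text{for all }z\in\Xi,\ j=1,\dots,m, \tag{3}
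$$

$$
\text{the restrictions of }\psi_1,\dots,\psi_m\text{ to }\Xi\text{ are linearly independent.} \tag{4}
$$

Given $a\in A$ and $f:Z\to\mathbb R$ with $\max_\Xi f\ge0$, consider the problem

$$
\begin{aligned}
&\text{minimize}\quad Q(\lambda)=\sum_{(z',z'')\in\mathcal S(a)}\big|f(z'')-\lambda\cdot\psi(z')\big|^2\\
&\text{over }\lambda\in[0,\infty)^m\text{ such that }\max_{z\in\Xi}\lambda\cdot\psi(z)\le\max_{z\in\Xi}f(z).
\end{aligned} \tag{5}
$$

The feasible set is convex and contains $0$. It is compact by (3), and $Q$ is strictly convex by (4). Hence there is a unique minimizer $\breve\lambda$, and the approximate transition of [3] is $\breve\tau_af=\breve\lambda\cdot\psi$. Substituting it in (1) gives

$$
V(p,z)=\max_{a\in A}\Big(R(p,z,a)+\gamma\,[\breve\tau_aV(\alpha(p,a),\cdot)](z)\Big). \tag{6}
$$

In [3] this is equation (24), required on $P\times\Xi$. Since its right hand side also involves the values of $V$ at the points $z''$, we solve it on all of $P\times Z$.

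## IV. EXISTENCE OF A FIXED POINT

We use two classical facts.

- *Brouwer's theorem* [2]. A continuous map of a non-empty compact convex subset of a Euclidean space into itself has a fixed point.
- *Projection on a convex set* [6, Chapter I]. If $K\subset\mathbb R^m$ is non-empty, closed and convex, the nearest point map $\Pi:\mathbb R^m\to K$ is continuous, and

$$
(y-\Pi y)\cdot(v-\Pi y)\le0\qquad\text{for all }y\in\mathbb R^m,\ v\in K. \tag{7}
$$

**Theorem 1** (Carmona and Hinz [3, Theorem 3]). *Let $P$ and $A$ be finite, and assume (2), (3) and (4). Then there is a function $V:P\times Z\to\mathbb R$, non-negative on $P\times\Xi$, which satisfies (6) on $P\times Z$.*

*Proof:* Set

$$
K=\{u\in[0,\infty)^m:\ u\cdot\psi(z)\le1\text{ for all }z\in\Xi\},\qquad M=\frac{1}{1-\gamma}\max_{P\times\Xi\times A}R .
$$

The set $K$ is convex, contains $0$, and is compact by (3). The feasible set of (5) is $(\max_\Xi f)K$. This is clear when $\max_\Xi f>0$, and when $\max_\Xi f=0$ both sets equal $\{0\}$ by (3).

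To a point $(b,u)$ of the compact convex set $X=[0,M]^P\times K^{P\times A}$ we associate

$$
\lambda(p,a)=b(p)\,u(p,a),
$$

$$
V(p,z)=\max_{a\in A}\Big(R(p,z,a)+\gamma\,\lambda(\alpha(p,a),a)\cdot\psi(z)\Big), \tag{8}
$$

$$
g(p,a)=\sum_{(z',z'')\in\mathcal S(a)}\Big(V(p,z'')-\lambda(p,a)\cdot\psi(z')\Big)\psi(z').
$$

With $\Pi$ the projection on $K$, define $\Phi(b,u)=(b',u')$ by

$$
b'(p)=\max_{z\in\Xi}V(p,z),\qquad u'(p,a)=\Pi\big(u(p,a)+g(p,a)\big). \tag{9}
$$

The map $\Phi$ is continuous, being composed of sums, products, finite maxima and $\Pi$. It sends $X$ into $X$, because (2) and (3) give

$$
0\le V\le(1-\gamma)M+\gamma M=M\qquad\text{on }P\times\Xi .
$$

Let $(b,u)$ be a fixed point, provided by Brouwer's theorem. Fix $(p,a)$, drop these arguments from $b,u,\lambda,g$, and consider (5) for $f=V(p,\cdot)$. Since $b=\max_\Xi f$, the feasible set is $bK$, and it contains $\lambda=bu$. Since $u=\Pi(u+g)$, inequality (7) gives $g\cdot(v-u)\le0$ for all $v\in K$. Expanding the squares, we get for all $v\in K$

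$$
Q(bv)-Q(bu)=-2b\,g\cdot(v-u)+b^2\sum_{(z',z'')\in\mathcal S(a)}\big|(v-u)\cdot\psi(z')\big|^2\ \ge\ 0 .
$$

Thus $\lambda(p,a)$ solves (5), that is, $\lambda(p,a)\cdot\psi=\breve\tau_aV(p,\cdot)$. As this holds for every $(p,a)$, equation (8) is equation (6). $\square$

**Remark 1.** Assumption (4) serves only to make $\breve\tau_a$ single valued. Under (2) and (3) alone, the proof yields $V$ and $\lambda$ satisfying (8), such that each $\lambda(p,a)$ is a minimizer of (5) for $f=V(p,\cdot)$. So (6) remains solvable for redundant dictionaries, with a suitable choice of minimizers.

**Remark 2.** If $A$ is finite and $R$ is bounded on $P\times\Xi\times A$, the theorem holds for an arbitrary non-empty set $P$. This covers compact $P$ with rewards continuous in $p$, although no regularity of $V$ in $p$ is claimed. Indeed, define $M$ by a supremum and give $X$ the product topology. Then $X$ is compact and convex, and $\Phi$ is continuous, because each of its components is a continuous function of finitely many coordinates. It remains to replace Brouwer's theorem by Tychonoff's [10], which gives a fixed point for any continuous self-map of a non-empty compact convex subset of a Hausdorff locally convex space.

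## V. TWO ILLUSTRATIONS

In both examples there is one position and one feature, and we omit $p$ from the notation.

**Example 1 (solutions need not be unique).** Take one action, $Z=\mathbb R$, $\gamma=1/2$, $\Xi=\{0\}$ and $\mathcal S=\{(0,1)\}$, together with the convex functions $R(z)=(1-z)^2$ and $\psi(z)=1+3z^2$. Assumptions (2)–(4) hold. For $V=R+\lambda\psi/2$ with $\lambda\ge0$, we have $V(0)=1+\lambda/2$ and $V(1)=2\lambda$. Hence (6) reduces to

$$
\lambda=\min(2\lambda,\ 1+\lambda/2),
$$

which is solved by $\lambda=0$ and by $\lambda=2$. Under the assumptions of Theorem 1, the approximate Bellman operator therefore need not be a strict contraction in any metric.

**Example 2 (compactness of $A$ cannot replace finiteness).** Take $A=\{0\}\cup\{1/k:k\ge1\}$, $Z=[0,1]$, $\Xi=\{1\}$, $\psi\equiv1$ and $R(z,a)=z$. Let $\mathcal S(a)=\{(1,z_a)\}$, where the set $\{z_a:a\in A\}$ has no largest element. This happens almost surely for independent uniform draws. Again (2)–(4) hold.

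A solution of (6) on $Z$ would have the form $V(z)=z+\gamma c$, where $c\ge0$ is the largest of the constants $\breve\tau_aV$. Since $0\le V(z_a)\le V(1)$, problem (5) gives $\breve\tau_aV=z_a+\gamma c$. These constants have no largest element, so the maximum in (6) cannot be attained.

## VI. CONCLUSION

For finitely many positions and actions, and under assumptions (2)–(4), the existence theorem of Carmona and Hinz follows from Brouwer's theorem applied to the explicit map (9). The same proof accommodates redundant dictionaries. With Tychonoff's theorem, it also covers infinitely many positions when the sampled rewards are bounded. Like the original argument, it gives existence only, and makes no claim about the convergence of value iteration.
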